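# d/2 Labels per Class Close the Computational Gap in Semi-Supervised Gaussian Mixture Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised classification of a Gaussian mixture when the dimension $d$ is comparable to the sample size. With many classes, or with rare ones, this problem has hard phases, in which known efficient algorithms miss the Bayes error. We prove that a universal label budget removes them. If every class has $d/2$ labeled examples, a linear-time self-training iteration asymptotically computes the exact posterior of the unlabeled examples, and so attains the Bayes error. This holds for any fixed number of classes, any class proportions, any arrangement of the means and any ratio of unlabeled examples to dimension. No separation is assumed. The budget is optimal within a factor of two: for every constant below $1/4$, there is a mixture on which all general first-order methods are strictly suboptimal. For two classes, the threshold is exactly $d/4$ labels per class. As an application, the balance between labeled and unlabeled data can be computed from the sample, and the resulting classifier is locally minimax.

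## 1. Introduction

A semi-supervised method must decide how much to trust its unlabeled data. Feofanov et al. (2023) studied this question for QLDS, a binary classifier that implements low density separation through a quadratic margin. They computed its high-dimensional error, used the formula to weight the labeled and unlabeled terms, and left the multi-class case open.

Such tuning finds the best member of one family of classifiers. The broader question is whether an efficient algorithm can extract *all* the information in the unlabeled data. For two balanced classes with opposite means, the Bayes error is described by a well-behaved scalar equation (Lelarge and Miolane, 2019). That case is atypical. In general, the corresponding equation is matrix-valued and can have several solutions. Message passing then stops at the worst one, while the Bayes classifier may reach a better one. This gap is believed to affect all polynomial-time algorithms (Lesieur et al., 2016).

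Labels should eventually close the gap. One might expect the number needed per class to depend on the number of classes, their separation or the size of the unlabeled set. We show that one budget works in all cases. Our contributions are the following.

1. With $d/2$ labels per class, message passing is Bayes-optimal for every Gaussian mixture with identity covariance (Theorem 4.4).
2. For two arbitrary classes, or any number of symmetric classes, $d/4$ labels per class suffice. No smaller constant works for two classes (Theorem 4.5).
3. The same error is locally minimax for deterministic means, and is attained without cross-validation (Corollary 4.6).

The main new tool is a reverse Poincaré inequality for class posteriors. Its remainder is controlled by the very operator norm that we need to bound, and this removes all dependence on the mixture.

Section 2 discusses earlier work, Section 3 defines the model and the algorithm, and Section 4 states the results. The proofs are in Appendices A–D.

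## 2. Related Work

**Large dimensional semi-supervised learning.** Mai and Couillet (2021) and Feofanov et al. (2023) compute the error of particular binary classifiers. Lelarge and Miolane (2019) find the Bayes error for two symmetric classes, and Nguyen and Couillet (2023) treat several binary tasks. Gu and Obuchi (2024) study message passing for two classes by methods of statistical physics.

**Limits of clustering.** The algorithm below is the approximate message passing (AMP) method of Matsushita and Tanaka (2013) and Lesieur et al. (2016), with the known labels held fixed. The algorithm is not new; its optimality for arbitrary mixtures is. Lesieur et al. predict a hard phase for many classes, and Banks et al. (2018) prove that clustering is then possible below the spectral threshold. Variational formulas for the mutual information of low-rank models are known (Miolane, 2017; Reeves, 2020). They leave open when AMP reaches the optimizer, and our proofs do not use them.

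**Labels and computational gaps.** Zhang et al. (2014) predict that enough labels end the hard phase of the block model. Azar and Nadler (2024) show that labels help computationally in sparse binary classification. AMP is optimal among first-order methods (Celentano et al., 2020) and, in related rank-one models, among low-degree polynomials (Li, 2026; Fu et al., 2026).

**Techniques.** Comparing AMP with an integrated information identity is the area argument of Méasson et al. (2008) and Deshpande et al. (2017). We also use the integrated Bochner identity (see Bakry et al., 2014). The rare-class limit in our lower bound is related to the one in Montanari (2015).

## 3. Framework

**Notations.** We write $e_j$ for the canonical vectors, $\circ$ for the entrywise product and $\preceq$ for the order on positive semidefinite (PSD) matrices. The standard Gaussian measure, in any dimension, is $\gamma$.

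**Semi-supervised setting.** There are $k\ge2$ classes with means $M=[\mu_1,\dots,\mu_k]\in\mathbb R^{d\times k}$. An example of class $j$ has law $\mathcal N(\mu_j,I_d)$. We observe $n_j$ labeled examples of class $j$, and $n_u$ unlabeled examples whose classes are i.i.d. with law $\pi$, where all $\pi_j>0$. Examples are independent given $M$. They form the columns of $X\in\mathbb R^{d\times n}$, and $\mathcal D$ denotes everything observed.

For an unlabeled example $i$, let $p_i^*=\mathbb E[e_{y_i}\mid\mathcal D]$. The Bayes error is
$$\varepsilon_d^*=1-\mathbb E\max_j p^*_{ij}.$$

**The limiting channel.** For a PSD matrix $\Gamma\in\mathbb R^{k\times k}$, draw $y\sim\pi$ and $u\sim\mathcal N(\Gamma e_y,\Gamma)$. The posterior of $y$ is $p=p_\Gamma(u)$, where
$$p_\Gamma(u)_j\propto\pi_j\exp(u_j-\Gamma_{jj}/2).$$
Put
$$S(\Gamma)=\mathbb E[pp^\top],\qquad \varepsilon(\Gamma)=1-\mathbb E\max_jp_j .$$

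**The algorithm.** Its parameters are a PSD matrix $K\approx M^\top M$, the proportions $\pi$, and the ratios $\ell_j\approx n_j/d$ and $\alpha\approx n_u/d$. Let $L=\operatorname{diag}(\ell)$. For $Q\succ0$, define
$$\Sigma(Q)=K(I+QK)^{-1},\qquad\Gamma(Q)=K-\Sigma(Q),\qquad F(Q)=L+\alpha S(\Gamma(Q)).\tag{1}$$
Set $Q_0=L+\alpha\pi\pi^\top$ and $Q_{t+1}=F(Q_t)$, and write $\Sigma_t=\Sigma(Q_t)$ and $\Gamma_t=\Gamma(Q_t)$.

> **Algorithm 1.** Let $P_0\in\mathbb R^{n\times k}$ have row $e_{y_i}$ for labeled $i$ and row $\pi$ otherwise. Let $W_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Set $\Omega_t=d^{-1}\sum_i\big(\operatorname{diag}P_{t,i}-P_{t,i}P_{t,i}^\top\big)$.
> 2. Estimate the means: $W_t=(XP_t/d-W_{t-1}\Omega_t)\Sigma_t$.
> 3. Compute the scores: $U_t=X^\top W_t-P_t\Sigma_t$.
> 4. Set $P_{t+1,i}=p_{\Gamma_t}(U_{t,i})$ for unlabeled $i$, and keep the labeled rows.
>
> Classify example $i$ by the largest entry of $P_{t,i}$.

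**Link to low density separation.** Suppose $K\succ0$. At a fixed point of the iteration, with $\Sigma,\Gamma,\Omega$ frozen, $W$ is a critical point of
$$\underbrace{-\sum_{i\text{ labeled}}(W^\top x_i)_{y_i}}_{\text{label fidelity}}\ \underbrace{-\sum_{i\text{ unlabeled}}\Psi(W^\top x_i)}_{\text{low density separation}}+\underbrace{\frac d2\operatorname{tr}W(\Sigma^{-1}+\Omega)W^\top}_{\text{regularization}}.$$
Here
$$\Psi(f)=\max_p\Big\{\sum_jp_j(f_j-\tfrac12\Gamma_{jj})-\mathrm{KL}(p\|\pi)-\tfrac12p^\top\Sigma p\Big\},$$
with $p$ ranging over probability vectors. Indeed, $\nabla\Psi(f)$ is the solution of $p=p_\Gamma(f-\Sigma p)$. The objective has the same three parts as that of QLDS, with a convex margin reward of linear growth in place of the quadratic one.

## 4. Theoretical Analysis and Its Application

### 4.1 Assumptions

**Assumption 4.1 (Means).** The rows of $M$ are i.i.d. $\mathcal N(0,K/d)$, for a fixed PSD matrix $K$.

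Thus $M^\top M\to K$: the means have arbitrary geometry and a uniformly random orientation. Section 4.3 treats deterministic means.

**Assumption 4.2 (High-dimensional asymptotics).** As $d\to\infty$, $k$ and $\pi$ are fixed, $n_j/d\to\ell_j>0$ and $n_u/d\to\alpha>0$. The sample sizes may be random, in which case they are independent of everything else and converge in probability.

### 4.2 Main results

The sequence $Q_t$ increases to the least positive definite fixed point $Q_\star$ of $F$ (Appendix A.1). Let $\Gamma_\star=\Gamma(Q_\star)$.

We use the state evolution theorem for AMP (Javanmard and Montanari, 2013) in the following form. For its specialization to mixtures and to side information, see Lesieur et al. (2016) and Celentano et al. (2020).

**Proposition 4.3 (State evolution; known).** *For fixed $t$, both $W_t^\top W_t$ and $W_t^\top M$ converge in probability to $\Gamma_t$. The empirical law of $(y_i,U_{t,i})$ over the unlabeled examples converges weakly, in probability, to the law of $(y,u)$ in the channel with parameter $\Gamma_t$.*

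Our main theorem states when no classifier, whatever its running time, can do better.

**Theorem 4.4 (A universal label budget).** *Under Assumptions 4.1 and 4.2, suppose that one of the following holds:*

- *(a) $\ell_j\ge1/2$ for all $j$, with $k$, $K$ and $\pi$ arbitrary;*
- *(b) $k=2$ and $\ell_1,\ell_2\ge1/4$, with $K$ and $\pi$ arbitrary;*
- *(c) $K=\rho I$ with $\rho>0$, $\pi$ is uniform, and $\ell_1=\dots=\ell_k\ge1/4$.*

*Then, for every $\alpha$ and an unlabeled example $i$,*
$$\lim_{t\to\infty}\limsup_{d\to\infty}\mathbb E\|P_{t,i}-p_i^*\|_1=0.\tag{2}$$
*In particular, $\varepsilon_d^*\to\varepsilon(\Gamma_\star)$, and Algorithm 1 attains this error as $d\to\infty$ and then $t\to\infty$.*

Unlabeled data still matter at this budget. Take two balanced classes with means $\pm\mu$, $\|\mu\|\to1$, and $d/4$ labels each. By (1), the optimal error is $28.2\%$ as $\alpha\to0$ and $15.9\%$ as $\alpha\to\infty$.

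**Theorem 4.5 (The constant $1/4$ cannot be lowered).** *For every $\ell_0<1/4$, there are two-class parameters $(K,\pi,\ell,\alpha)$ with $\ell_1=\ell_2>\ell_0$ such that, for every choice of sample sizes satisfying Assumption 4.2,*
$$\liminf_{d\to\infty}\varepsilon_d^*<\varepsilon(\Gamma_\star).$$

This gap is not specific to Algorithm 1. A *general first-order method* alternates a bounded number of multiplications by $X$ and $X^\top$ with row-wise Lipschitz maps. Celentano et al. (2020, Theorem 2) show that, with i.i.d. side information, its asymptotic risk is at least the Bayes risk of the state evolution channel. Their theorem covers every nonnegative Lipschitz loss.

Apply this with examples labeled independently, at class-dependent rates, and with the output read as the probability of predicting class 1. The asymptotic error of every such method is then at least $\varepsilon(\Gamma_\star)$. All of them are therefore suboptimal on the mixtures of Theorem 4.5.

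### 4.3 Application to hyperparameter selection

Algorithm 1 needs only $K$ and $\pi$. As in Feofanov et al. (2023), $K$ is consistently estimated by inner products of class averages taken over disjoint halves of the labeled data. We symmetrize this estimate and project it on the PSD cone to get $\hat K$.

If labels are missing at random, the labeled frequencies estimate $\pi$. Otherwise, when $K\succ0$, one can project $\hat K^{-1}\hat M^\top\bar x_u$ on the simplex. Here $\hat M$ contains the labeled class averages and $\bar x_u$ is the unlabeled average.

**Corollary 4.6.** *Suppose Assumption 4.2 and one of (a)–(c) hold, and $(e_i-e_j)^\top K(e_i-e_j)>0$ for $i\ne j$. The minimax error over deterministic means with $\|M^\top M-K\|\le d^{-1/4}$ converges to $\varepsilon(\Gamma_\star)$. Algorithm 1 attains it, also when run with consistent estimates of $K$ and $\pi$.*

**Complexity analysis.** One iteration costs $O(knd)$, and the number of iterations needed for a given accuracy does not depend on $d$. The running time is therefore linear in the size of the data.

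## 5. Concluding Remarks

The smallest number of labels per class that makes message passing Bayes-optimal on every mixture lies between $d/4$ and $d/2$. It equals $d/4$ for two classes. We expect $d/4$ in general but have not proved it. The lower bound concerns first-order methods, not all polynomial-time algorithms. Unknown covariances and a number of classes growing with $d$ are outside our analysis.

## A. Stability of the Fixed Point

### A.1 Preliminaries

If $\Theta^\top\Theta=\Gamma$, the limiting channel is equivalent to observing $Y\sim\mathcal N(\Theta e_y,I)$, with sufficient statistic $u=\Theta^\top Y$. Put $D=\operatorname{diag}p$ and $C=D-pp^\top$, so that $0\preceq C\preceq D$. Define
$$\mathcal H(\Gamma)=H(y\mid Y),\qquad \psi(\Gamma)=\mathrm{KL}(\operatorname{Law}Y\,\|\,\gamma)=\tfrac12\sum_j\pi_j\Gamma_{jj}-H(\pi)+\mathcal H(\Gamma).\tag{3}$$
The standard derivative identities for Gaussian channels (Guo et al., 2005; Payaró and Palomar, 2009; Reeves et al., 2018) read
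$$\mathrm d\psi[\Delta]=\tfrac12\operatorname{tr}(S\Delta),\qquad \mathrm dS[\Delta]=\mathbb E[C\Delta C].\tag{4}$$
They extend to the closed PSD cone by continuity. Since $\mathrm d\Gamma[\Delta]=\Sigma\Delta\Sigma$, the map $F$ is $C^1$ on $\{Q\succ0\}$, and
$$\mathrm dF[\Delta]=\alpha\,\mathbb E[C\Sigma\Delta\Sigma C].$$
Thus $F$ is monotone. Also $Q_0\preceq F(Q)\preceq L+\alpha\operatorname{diag}\pi$. Hence $Q_t$ increases to the least fixed point.

Let $r$ be the spectral radius of $\mathrm dF$ at $Q_\star$. Composing two linear maps in either order gives the same nonzero eigenvalues. Moving one factor $\Delta\mapsto\Sigma^{1/2}\Delta\Sigma^{1/2}$ to the other side makes $\mathrm dF$ self-adjoint, so
$$r=\max_{b=b^\top,\ \|b\|_F=1}\alpha\,\mathbb E\operatorname{tr}(CBCB),\qquad B=\Sigma^{1/2}b\Sigma^{1/2}.\tag{5}$$

**Proposition A.1.** *Under any of (a)–(c), $r<1$ for every $\alpha\ge0$.*

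For the rest of this appendix, $Q,\Sigma,\Gamma,S$ are evaluated at $Q_\star$. Set $J=Q^{1/2}\Sigma Q^{1/2}$. With $\tilde K=Q^{1/2}KQ^{1/2}$ we have $J=\tilde K(I+\tilde K)^{-1}$. Hence
$$0\preceq J\prec I,\qquad \Gamma=Q^{-1/2}J^2(I-J)^{-1}Q^{-1/2}.\tag{6}$$

### A.2 A reverse Poincaré inequality

**Lemma A.2.** *Let $\Theta^\top\Theta=\Gamma$, let $g$ be symmetric, and put $B=\Theta^\top g\Theta$. Then*
$$S\circ\big(\Theta^\top(2g-g^2)\Theta\big)\preceq S+2\operatorname{diag}\Big(\sum_jS_{ij}B_{ij}^2\Big)_{i\le k}.$$

*Proof.* Let $\theta_j$ be the columns of $\Theta$, and put
$$Z_j(z)=\pi_je^{\theta_j^\top z-\|\theta_j\|^2/2},\qquad Z=\sum_jZ_j .$$
Then $Y$ has law $Z\,\mathrm d\gamma$ and $p_j=Z_j/Z$. We integrate by parts against the *reciprocal* measure
$$\mathrm d\nu=Z^{-1}\mathrm d\gamma=e^{-V}\mathrm dz .$$
It satisfies $\nabla^2V=I+\Theta C\Theta^\top$, and $\int Z^2\phi\,\mathrm d\nu=\mathbb E\phi(Y)$ for bounded $\phi$.

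Fix $v\in\mathbb R^k$ and set
$$f=\sum_jv_jZ_j,\qquad \xi=g\nabla f=Zg\Theta Dv,\qquad \delta\xi=\xi^\top\nabla V-\operatorname{div}\xi .$$
These functions and their derivatives grow at most exponentially, and $\nu$ has Gaussian tails, so there are no boundary terms. We obtain
$$\int f^2\mathrm d\nu=v^\top Sv,\qquad\int f\,\delta\xi\,\mathrm d\nu=\int\xi^\top\nabla f\,\mathrm d\nu=v^\top(S\circ B)v .$$
Two integrations by parts give the Bochner identity
$$\int(\delta\xi)^2\mathrm d\nu=\int\big[\operatorname{tr}\big((\nabla\xi)^2\big)+\xi^\top\nabla^2V\,\xi\big]\mathrm d\nu .$$
Since $\nabla\xi=Zg\sum_jv_jp_j\theta_j\theta_j^\top$, its right side equals
$$v^\top(S\circ B\circ B)v+v^\top\big(S\circ(\Theta^\top g^2\Theta)\big)v+\mathbb E[v^\top DBCBDv].$$

Let $T=\sum_{i,j}v_i^2S_{ij}B_{ij}^2$. The first term is at most $T$, because $S_{ij}\ge0$ and $2v_iv_j\le v_i^2+v_j^2$. So is the third, because $C\preceq D$ and Jensen's inequality give
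$$v^\top DBCBDv\le\sum_jp_j\Big(\sum_ip_iB_{ij}v_i\Big)^2\le\sum_{i,j}p_ip_jB_{ij}^2v_i^2 .$$
Expanding $\int(f-\delta\xi)^2\mathrm d\nu\ge0$ proves the lemma. ∎

### A.3 Proof of Proposition A.1 in case (a)

Let $A=\alpha S$, so that $Q=L+A$. On symmetric matrices, consider
$$\mathcal T(b)=\Sigma^{1/2}\big(A\circ(\Sigma^{1/2}b\Sigma^{1/2})\big)\Sigma^{1/2}.$$
This operator is self-adjoint, with nonnegative quadratic form
$$\langle b,\mathcal Tb\rangle=\sum_{i,j}A_{ij}(\Sigma^{1/2}b\Sigma^{1/2})_{ij}^2 .\tag{7}$$
Let $\kappa$ be its largest eigenvalue. For any symmetric $B$,
$$\operatorname{tr}(CBCB)\le\operatorname{tr}(DBCB)\le\operatorname{tr}(DBDB).$$
Comparing (5) with (7) gives $r\le\kappa$. We show that $\kappa<1$, and may assume $\kappa>0$.

**Choice of $g$.** In Lemma A.2 take
$$\Theta=J(I-J)^{-1/2}Q^{-1/2},\qquad g=I-J^{1/2}.$$
By (6), $\Theta^\top\Theta=\Gamma$. Since $2g-g^2=I-J$,
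$$\Theta^\top(2g-g^2)\Theta=\Sigma Q\Sigma,\qquad B=Q^{-1/2}J^2(I+J^{1/2})^{-1}Q^{-1/2}.$$
On $[0,1)$ we have $t/(1+\sqrt t)<1/2$. Hence $0\preceq B\preceq\beta\Sigma$ for some $\beta<1/2$.

**The remainder is controlled by $\kappa$.** We claim that, for every $i$,
$$\sum_jA_{ij}B_{ij}^2\le\kappa\beta^2 .\tag{8}$$
If $B_{ii}=0$, the $i$-th row of $B$ vanishes and (8) is clear. Otherwise let $B^{(i)}=Be_ie_i^\top B/B_{ii}$. This matrix has rank one and has the same $i$-th row as $B$. By Cauchy–Schwarz, $0\preceq B^{(i)}\preceq B\preceq\beta\Sigma$.

Therefore $B^{(i)}=\Sigma^{1/2}b\Sigma^{1/2}$ for a rank-one symmetric $b$ with $\|b\|_F\le\beta$. For this $b$, the sum in (7) is at most $\kappa\beta^2$. Its terms are nonnegative, so keeping only row $i$ gives (8).

**Conclusion.** Lemma A.2 and (8) give
$$A\circ(\Sigma Q\Sigma)\preceq A+2\kappa\beta^2I .\tag{9}$$
By the Schur product theorem, $\mathcal T$ preserves the PSD cone. The Perron–Frobenius theorem for cones provides a nonzero $b_*\succeq0$ with $\mathcal Tb_*=\kappa b_*$. The matrix $B_*=\Sigma^{1/2}b_*\Sigma^{1/2}$ is nonzero because $\kappa>0$.

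Pair the eigenvalue equation with $\Sigma^{1/2}Q\Sigma^{1/2}$. Self-adjointness and (9) give
$$\kappa\operatorname{tr}\big(B_*(L+A)\big)=\operatorname{tr}\big(B_*(A\circ(\Sigma Q\Sigma))\big)\le\operatorname{tr}(B_*A)+2\kappa\beta^2\operatorname{tr}B_* .$$
Since $L\succeq I/2$ and $2\beta^2<1/2$, this implies $(\kappa-1)\operatorname{tr}(B_*A)<0$. As $\operatorname{tr}(B_*A)\ge0$, we conclude that $\kappa<1$. ∎

### A.4 Proof of Proposition A.1 in cases (b) and (c)

For $w\ne0$, put
$$\sigma=w^\top\Sigma w,\qquad s=w^\top\Gamma w,\qquad 1/q=w^\top Q^{-1}w .$$
By (6) and Cauchy–Schwarz in an eigenbasis of $J$, we have $\sigma^2\le s(1/q-\sigma)$. If $\sigma>0$, then $s>0$ and $\sigma q\le1$, so
$$\sigma^2\,(q/s+q^2)\le1 .\tag{10}$$

**Case (b).** Take $w=e_1-e_2$ and $c=p_1(1-p_1)$. Then $C=c\,ww^\top$, and (5) gives $r=\alpha\sigma^2\mathbb Ec^2$. We may assume $\sigma>0$.

Since $q=\min\{v^\top Qv:v^\top w=1\}$, there is a real $m$ with
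$$q=\ell_1(1-m)^2+\ell_2m^2+\alpha\,\mathbb E(p_1-m)^2 .\tag{11}$$
Given $y$, the log-odds of $p_1$ is Gaussian with variance $s$. The derivative of $p_1$ with respect to the log-odds is $c$. Gaussian integration by parts and Cauchy–Schwarz give $\operatorname{Var}(p_1\mid y)\ge s\,\mathbb E[c\mid y]^2$. By (11) and Jensen's inequality, $\alpha(\mathbb Ec)^2<q/s$.

Next, $c-m(1-m)=(p_1-m)(1-m-p_1)$, so
$$\alpha\operatorname{Var}c\le\big((1-m)^2+m^2\big)\,\alpha\,\mathbb E(p_1-m)^2\le q^2 .$$
The last step uses (11), $\ell_j\ge1/4$ and $(x+y)^2\ge4xy$. Thus $\alpha\mathbb Ec^2<q/s+q^2$, and (10) gives $r<1$.

**Case (c).** All the matrices $Q_t$ commute with permutations, hence so does $Q_\star$. Take a unit vector $w\perp\mathbf 1$.

If $r>0$, average a PSD Perron eigenvector of $\mathrm dF$ over permutations. Since $C\mathbf 1=0$, the result is a multiple of $I-\mathbf 1\mathbf 1^\top/k$. Hence
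$$r=\alpha\sigma^2\,\mathbb E\operatorname{tr}C^2/(k-1).$$

Put $a=w^\top Sw$ and $c=1/k-a$, so that $q=\ell_1+\alpha a$. The number $c$ is the minimum mean square error for $w^\top e_y$. Linear estimation from $w^\top u$ gives $c\le1/(k+s)$, that is, $c/k\le a/s$.

Also, $\sum_jp_j^3\ge\|p\|^4$ gives
$$\operatorname{tr}C^2=\|p\|^2-2\sum_jp_j^3+\|p\|^4\le\|p\|^2-\|p\|^4 .$$
We have $\mathbb E\|p\|^2=1/k+(k-1)a=1-(k-1)c$. By Jensen's inequality,
$$\frac{\mathbb E\operatorname{tr}C^2}{k-1}\le c\Big(\frac1k+(k-1)a\Big)\le\frac as+a .$$
Finally, $\alpha a<q$ and $\alpha a\le4\ell_1\alpha a\le q^2$. Now (10) gives $r<1$. ∎

### A.5 Regularity

**Lemma A.3.** *Near any $(\ell,\alpha)$ at which $r<1$, the matrix $Q_\star$ is a $C^1$ function of $(\ell,\alpha)$.*

*Proof.* The implicit function theorem gives a $C^1$ branch $\tilde Q$ of locally unique fixed points. At nearby parameters, $Q_t\preceq Q_\star\preceq\tilde Q$. Each $Q_t$ is continuous in the parameters, so taking $t$ large shows that $Q_\star$ is continuous at the given point. By local uniqueness, $Q_\star=\tilde Q$ near that point. ∎

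## B. Proof of Theorem 4.4

### B.1 Information identities

First let the sample sizes be independent Poisson variables with means $\ell_jd$ and $\alpha d$. Let $(x,y)$ be a fresh example with $y\sim\pi$, and define
$$G_d(\ell,\alpha)=I(M;\mathcal D)/d,\qquad \mathcal H_d(\ell,\alpha)=H(y\mid x,\mathcal D).$$
Differentiating the Poisson weights gives
$$\partial_\alpha G_d=I(M;x\mid\mathcal D),\qquad\partial_{\ell_j}G_d=I(M;x\mid\mathcal D,y=j).\tag{12}$$
These derivatives lie in $[0,\operatorname{tr}K]$. By the chain rule,
$$\sum_j\pi_j\partial_{\ell_j}G_d-\partial_\alpha G_d=I(M;y\mid x,\mathcal D)=\mathcal H_d-\mathbb E\,\mathcal H(M^\top M).\tag{13}$$
When $\alpha=0$, the model is Gaussian given the sample sizes, so $G_d(\ell,0)\to\frac12\log\det(I+KL)$.

**Lemma B.1.** *For all positive $\ell$ and $\alpha$,*
$$\limsup_d\mathcal H_d\le\mathcal H(\Gamma_\star),\qquad\limsup_d\partial_\alpha G_d\le\psi(K)-\psi(\Gamma_\star).$$

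*Proof.* By Proposition 4.3, $(y,W_t^\top x)$ converges in law to $(y,u)$ with parameter $\Gamma_t$. Data processing and lower semicontinuity of mutual information give $\limsup_d\mathcal H_d\le\mathcal H(\Gamma_t)$.

For the second bound, write
$$I(M;x\mid\mathcal D)=\mathbb E\psi(M^\top M)-\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(x\mid\mathcal D)\,\|\,\gamma\big).$$
Let $z\sim\gamma$ be independent of $\mathcal D$. By data processing, the last expectation is at least the divergence between the laws of $W_t^\top x$ and $W_t^\top z$. These laws converge to $\operatorname{Law}(u)$ and $\mathcal N(0,\Gamma_t)$, whose divergence is $\psi(\Gamma_t)$. Apply lower semicontinuity again, and then let $t\to\infty$ in both bounds. ∎

### B.2 Integration along two segments

Define $R(\ell,\alpha)$ as the value at $Q=Q_\star$ of
$$\tfrac12\log\det(I+KQ)-\tfrac12\operatorname{tr}\big(\Sigma(Q)(Q-L)\big)+\alpha\big[\psi(K)-\psi(\Gamma(Q))\big].$$
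By (4), the differential of this expression in $Q$ is $\frac12\operatorname{tr}[(Q-F(Q))\,\mathrm d\Gamma]$, which vanishes at $Q_\star$. So wherever $Q_\star$ is $C^1$,
$$\partial_\alpha R=\psi(K)-\psi(\Gamma_\star),\qquad\partial_{\ell_j}R=\tfrac12(K-\Gamma_\star)_{jj}.\tag{14}$$
Also $R(\ell,0)=\lim_dG_d(\ell,0)$.

Each of (a)–(c) is preserved when $\alpha$ is changed, and when $\ell$ is replaced by $\ell+a\pi$ with $a\ge0$. By Proposition A.1 and Lemma A.3, (14) holds at all such parameters.

Integrate first from $(\ell,0)$ to $(\ell,\alpha)$. Lemma B.1 and the reverse Fatou lemma give
$$\limsup_dG_d(\ell,\alpha)\le R(\ell,\alpha).\tag{15}$$

Next consider the segment $(\ell+a\pi,\alpha-a)$, $0\le a\le\alpha$, along which labels are gradually revealed. Write $\mathcal H_d(a)$ and $\Gamma_\star(a)$ for the values on it. By (3) and (14), the derivative of $R$ along this segment is $\mathcal H(\Gamma_\star(a))-\mathcal H(K)$. At its end no unlabeled data remain, so $G_d\to R$ there. Thus (13) and (15) imply
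$$\liminf_d\int_0^\alpha\mathcal H_d(a)\,\mathrm da\ge\int_0^\alpha\mathcal H(\Gamma_\star(a))\,\mathrm da .$$
By Lemma B.1 and the reverse Fatou lemma on $[\delta,\alpha]$, the same inequality holds for the integrals over $[0,\delta]$.

The function $\mathcal H_d(a)$ is nonincreasing. Indeed, by Poisson thinning, the data at a smaller $a$ are obtained by forgetting labels at random. Hence $\mathcal H_d(0)\ge\delta^{-1}\int_0^\delta\mathcal H_d$. Letting $d\to\infty$ and then $\delta\to0$ gives
$$\liminf_d\mathcal H_d(\ell,\alpha)\ge\mathcal H(\Gamma_\star).\tag{16}$$

### B.3 From entropy to posteriors

Now take any sample sizes satisfying Assumption 4.2. An unlabeled example $i$ is a fresh example relative to the remaining data. With probability tending to one, those data can be coupled as a subset of a Poisson sample with parameters $(\ell+\delta\pi,\alpha+\delta)$. Apply (16) to that sample and let $\delta\to0$:
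$$\liminf_dH(y_i\mid\mathcal D)\ge\mathcal H(\Gamma_\star).$$

For $\eta\in(0,1)$, put $\hat p=(1-\eta)P_{t+1,i}+\eta\pi$. Its logarithmic loss is bounded and continuous. Proposition 4.3 and exchangeability give
$$\limsup_d\mathbb E[-\log\hat p_{y_i}]\le\mathcal H(\Gamma_t)-\log(1-\eta).$$
Subtracting the two bounds,
$$\limsup_d\mathbb E\,\mathrm{KL}(p_i^*\|\hat p)\le\mathcal H(\Gamma_t)-\mathcal H(\Gamma_\star)-\log(1-\eta).$$
Pinsker's inequality, followed by $\eta\to0$ and $t\to\infty$, proves (2).

Since $p\mapsto\max_jp_j$ is Lipschitz, (2) and Proposition 4.3 give $\varepsilon_d^*\to\varepsilon(\Gamma_\star)$. Finally, the excess error of Algorithm 1 over the Bayes classifier is at most $\mathbb E\|P_{t,i}-p_i^*\|_1$. ∎

## C. Proof of Theorem 4.5

We construct a mixture on which the least fixed point jumps. Optimality of AMP would then contradict (15).

We may assume $\ell_0>0$. Take $k=2$, $K=\operatorname{diag}(\rho,0)$ and $\ell_1=\ell_2=\lambda$. Then $\mu_2=0$, and we write $\mu=\mu_1$. Here $\Gamma=se_1e_1^\top$, so we regard $\psi$, $\mathcal H$, $\varepsilon$ and $S=\mathbb Ep_1^2$ as functions of $s$. The function $\varepsilon$ is continuous and strictly decreasing.

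By (1), $s_\star(\lambda,\alpha)$ is the least solution in $(0,\rho)$ of
$$\frac1{\rho-s}=\frac1\rho+\lambda+\alpha S(s).\tag{17}$$
It is nondecreasing in both parameters. Moreover $R(\lambda,\alpha)=\Phi(s_\star;\lambda,\alpha)$, where
$$\Phi(s;\lambda,\alpha)=\alpha\big[\psi(\rho)-\psi(s)\big]+\tfrac12\Big[\log\frac\rho{\rho-s}+\lambda(\rho-s)-\frac s\rho\Big].$$
The derivative $2\partial_s\Phi$ is the left side of (17) minus the right side. Thus $\Phi$ decreases on $[0,s_\star]$.

### C.1 A jump

Choose $\rho>2$ with $\frac12-\frac1\rho-\ell_0>\frac14$, and put $s_0=\rho-2$. Define
$$a(s)=\frac{(\rho-s)^{-1}-\rho^{-1}-\ell_0}{S(s)},$$
so that $2\partial_s\Phi(s;\ell_0,\alpha)=S(s)(a(s)-\alpha)$.

Let $\Lambda=e^{\sqrt s\,z-s/2}$ with $z\sim\mathcal N(0,1)$. By (4),
$$S=\pi_1^2\,\mathbb E\frac{\Lambda^2}{\pi_2+\pi_1\Lambda},\qquad S'=\pi_1^2\,\mathbb E\frac{\pi_2^2\Lambda^2}{(\pi_2+\pi_1\Lambda)^3}.$$
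Hence $S'(s_0)/S(s_0)\to1$ as $\pi_1\to0$. At $s_0$, the numerator of $a$ exceeds $1/4$ and has derivative $1/4$. We can therefore fix $\pi_1$ so small that $a(s_0)>0$ and $a'(s_0)<0$.

Put $\alpha_1=\max_{[0,s_0]}a$, which exceeds $a(s_0)$. Then $s_\star(\ell_0,\alpha_1)<s_0$, whereas $s_\star(\ell_0,\alpha)>s_0$ for all $\alpha>\alpha_1$. It follows that
$$\limsup_{\alpha\downarrow\alpha_1}R(\ell_0,\alpha)\le\Phi(s_0;\ell_0,\alpha_1)<R(\ell_0,\alpha_1).\tag{18}$$

Let $\alpha_2=\alpha_1+1$. Let $\mathcal P$ be the path made of the two segments $(\ell_0,0)\to(\ell_0,\alpha_2)\to(1,\alpha_2)$. For points $\omega\le\omega'$ on it,
$$R(\omega')\le\Phi(s_\star(\omega);\omega'),$$
and $\Phi$ is affine in $(\lambda,\alpha)$. Sum this inequality over finer and finer partitions on either side of $(\ell_0,\alpha_1)$. The Riemann sums converge because $s_\star$ is monotone. Together with (18), this gives
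$$R(1,\alpha_2)<R(\ell_0,0)+\int_{\mathcal P}\Big(\big[\psi(\rho)-\psi(s_\star)\big]\mathrm d\alpha+\tfrac12(\rho-s_\star)\,\mathrm d\lambda\Big).\tag{19}$$

Call a point *regular* if $s_\star(\lambda+\delta,\alpha+\delta)\to s_\star(\lambda,\alpha)$ as $\delta\downarrow0$. Since $\pi_1^2\le S\le1$, equation (17) gives
$$s_\star(\lambda+\delta,\alpha+\delta)\le\min\big\{s_\star(\lambda+2\delta,\alpha),\ s_\star(\lambda,\alpha+\delta+\delta/\pi_1^2)\big\}.$$
Monotone functions are continuous almost everywhere, so almost every point of $\mathcal P$ is regular.

### C.2 A better mean estimate gives a better classifier

Suppose the theorem fails for this $K$ and $\pi$. Then, for all $\lambda>\ell_0$ and $\alpha>0$, some admissible choice of sample sizes has $\liminf_d\varepsilon_d^*\ge\varepsilon(s_\star)$.

We claim that at every regular point of $\mathcal P$ with $\alpha>0$, the Poisson model satisfies
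$$\liminf_d\mathbb E\|\mu-\bar\mu\|^2\ge\rho-s_\star,\qquad\text{where }\bar\mu=\mathbb E[\mu\mid\mathcal D].\tag{20}$$

Otherwise, $\mathbb E\|\bar\mu\|^2\ge s_\star+2c$ along a subsequence, for some $c>0$. Let $\Pi$ be the projection on the span of $\bar\mu$ and $W_te_1$, and let $\hat s=\|\Pi\mu\|^2$. Three facts hold:

- By Proposition 4.3, $\hat s\ge s_t-o(1)$ in probability, where $s_t=(\Gamma_t)_{11}$.
- By Jensen's inequality, $\mathbb E\hat s\ge\mathbb E\|\bar\mu\|^2$.
- We have $\hat s\le\|\mu\|^2$, and $\|\mu\|^2\to\rho$ in $L^1$.

The last two give $\mathbb P(\hat s\ge s_\star+c)\ge c/\rho-o(1)$ along the subsequence. With the first, for a large fixed $t$,
$$\limsup\mathbb E\,\varepsilon(\hat s)<\varepsilon(s_\star)$$
along the same subsequence.

Now take any sample with parameters $(\lambda+\delta,\alpha+\delta)$. With probability tending to one, we can extract three disjoint parts from it: a Poisson sample with parameters $(\lambda,\alpha)$, the example to be classified, and $\lfloor\delta d/2\rfloor$ further labeled examples of class 1.

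Since $\Pi$ has rank at most two, the further examples estimate $\Pi\mu$ with mean square error $O(1/d)$. The plug-in likelihood ratio test applied to $\Pi x$ therefore has error $\mathbb E\,\varepsilon(\hat s)+o(1)$. By regularity, for small $\delta$ this is asymptotically below $\varepsilon(s_\star(\lambda+\delta,\alpha+\delta))$ along the subsequence. This contradicts the supposition and proves (20).

### C.3 Conclusion

Labels of class 2 carry no information about $\mu$. By (12), the I-MMSE formula (Guo et al., 2005) and monotonicity of the mean square error,
$$\partial_\lambda G_d=I(\mu;\mu+z\mid\mathcal D)\ge\tfrac12\,\mathbb E\big\|\mu-\mathbb E[\mu\mid\mathcal D,\mu+z]\big\|^2,$$
where $z\sim\gamma$ is independent of $(\mu,\mathcal D)$.

Observing $\mu+z$ adds one labeled example of class 1. This changes the law of the Poisson count by $o(1)$ in total variation, and the mean square error given the counts is at most $\rho$. So (20) gives, almost everywhere on $\mathcal P$,
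$$\liminf_d\partial_\lambda G_d\ge\tfrac12(\rho-s_\star).$$
At the same points, (13), Lemma B.1 and (3) give
$$\liminf_d\partial_\alpha G_d\ge\tfrac{\pi_1}2(\rho-s_\star)-\mathcal H(s_\star)+\mathcal H(\rho)=\psi(\rho)-\psi(s_\star).$$
Fatou's lemma along $\mathcal P$ and (19) now yield $\liminf_dG_d(1,\alpha_2)>R(1,\alpha_2)$. But $\lambda=1$ satisfies (a), so this contradicts (15). ∎

## D. Proof of Corollary 4.6

Under Assumption 4.1, $\|M^\top M-K\|\le d^{-1/4}$ with probability tending to one. The minimax error is therefore at least $\varepsilon_d^*-o(1)$, and Theorem 4.4 gives the lower bound.

For the upper bound, take any deterministic sequence with $M^\top M\to K$. The output of Algorithm 1 is unchanged by a rotation of the data, and so are the estimates of Section 4.3. We may thus replace $M$ by its uniformly random rotation
$$N(N^\top N)^{-1/2}(M^\top M)^{1/2},$$
where $N\in\mathbb R^{d\times k}$ is standard Gaussian. In probability, this matrix is within $o(1)$ of $NK^{1/2}/\sqrt d$ in Frobenius norm, and the latter satisfies Assumption 4.1. With the same labels and noise, the two matrices $X/\sqrt d$ differ by $o(1)$ in operator norm.

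Consider the event that $n/d$ and $\|X\|_{\rm op}/\sqrt d$ are bounded by a large constant, which has probability tending to one. On it, each step of the algorithm is locally Lipschitz, uniformly in $d$, in the following variables:

- $X/\sqrt d$, in operator norm;
- $W$, $P/\sqrt d$ and $U/\sqrt d$, in Frobenius norm;
- the parameters $(\pi,\Sigma_t,\Gamma_t)$, which depend continuously on $(K,\pi,\ell,\alpha)$.

By induction on $t$, Proposition 4.3 remains valid for deterministic means and consistently estimated parameters.

By (6), $\Gamma_t$ has the same kernel as $K$. The hypothesis on $K$ then implies that ties in $p_{\Gamma_t}(u)$ have probability zero. Hence the error of the classifier built from $P_{t+1}$ converges to $\varepsilon(\Gamma_t)$. The sequence of means was arbitrary, so this convergence is uniform over the stated set. Letting $t\to\infty$ completes the proof. ∎
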